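# MAINTAINING A RANDOM SPANNING TREE BY THE PRIMAL-DUAL SYMMETRIC PIVOTING RULE

Claude

*Autonomous unpublished manuscript*

*Abstract* We study the primal-dual symmetric network simplex method on flow problems whose arc costs interpolate quadratic functions at randomly shifted breakpoints. On every network, the optimal basis is exactly a weighted uniform spanning tree. We bound the number of pivots caused by inserting or deleting an arc, and we implement them with polylogarithmic overhead on this bound. As a result, an exactly uniform spanning tree of a connected graph with $n$ nodes and at most $m$ arcs can be maintained in $O((mn)^{1/3}\log^7 m)$ expected amortized time per update. For arbitrary positive weights the time is $O(m^{1/2}n^{1/4}\log^7 m)$. We assume exact real arithmetic and an update sequence that is fixed in advance, starts from a tree, and keeps the graph connected.

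### 1. Introduction

Consider a connected network $G=(N,\mathcal A)$ with $n$ nodes and at most $m$ arcs. Its incidence matrix $A$ has $+1$ at the tail and $-1$ at the head of each arc. Each arc $f$ has a cost $c_f$, a weight $w_f>0$ and a resistance $r_f=1/w_f$. Flows may have either sign. We start from the quadratic problem

$$\langle Q\rangle\qquad \text{minimize } \sum_{f\in\mathcal A}\Big(c_fx_f+\tfrac12 r_fx_f^2\Big)\quad\text{subject to } Ax=b .$$

Give each arc an independent *label* $\theta_f$, uniform on $[0,1)$. Let $\varphi_f$ be the piecewise linear function that interpolates the cost of $f$ at the points $\sqrt{w_f}\,(j+\theta_f+\frac12)$, $j\in\mathbb Z$. We solve

$$\langle P\rangle\qquad \text{minimize } \sum_{f\in\mathcal A}\varphi_f(x_f)\quad\text{subject to } Ax=b .$$

If each linear piece is regarded as an arc, this is an ordinary minimum-cost flow problem. Such approximations of electrical networks go back to Minty [16].

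Muramatsu [17] adapted the primal-dual symmetric pivoting rule of Chen, Pardalos, and Saunders [5] to networks. He observed that the rule is suited to reoptimization after one arc changes. He proved a pseudopolynomial pivot bound in general and a bound of $n-1$ primal pivots for shortest paths. He left polynomial bounds and the efficient implementation of a pivot for further study.

We take up both questions for $\langle P\rangle$ on an arbitrary network. Put

$$M=\begin{cases}(mn)^{1/3}&\text{if all weights equal }1,\\ m^{1/2}n^{1/4}&\text{otherwise.}\end{cases}$$

Suppose that inserting or deleting an arc changes the optimal value of $\langle Q\rangle$ by $\Delta$ in absolute value. We show that the rule reoptimizes $\langle P\rangle$ in $O((1+\sqrt\Delta)M)$ expected pivots (Theorem 6). The expected amortized time is $O((1+\sqrt\Delta)M\log^7m)$ (Theorem 11).

Our main result comes from the case $b=0$, $c=0$, where $\Delta=0$. The optimal basis of $\langle P\rangle$ is a random spanning tree, so the rule maintains such a tree, with no error in its distribution, in $O(M\log^7 m)$ expected amortized time per update (Theorem 12). Up to logarithms, this is $n^{2/3}$ on sparse unweighted graphs and $n^{3/4}$ on sparse weighted graphs. The standing assumptions are listed below.

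Drawing a new tree after each update takes almost linear time by Schild [18]. A nearly uniform tree can be drawn in nearly linear time by Anari et al. [2]. Feder and Mihail [10] showed that the old and new trees can be coupled so as to differ by at most one exchange, but their proof gives no fast algorithm. Durfee et al. [8] and Chen et al. [6] maintain approximate effective resistances in sublinear time, but they do not maintain a tree. We know of no published algorithm that maintains a uniform spanning tree of a general graph in sublinear time.

Several ingredients have earlier sources. The law of the optimal basis is a probabilistic form of the tilings of An et al. [1] and McDonough [15]. Backman, Baker, and Yuen [3] use a related tiling to sample bases. Our bound on tree paths is a general-graph analogue of Lawler's estimate for loop-erased walks on lattices [13, Chapter 7]. Testing accumulated changes over dyadic windows is a device from interior-point methods (see [7]), and Lemma 7 is a one-dimensional case of Bartal's random partitions [4]. Eppstein [9] performs a dual pivot in $O(\sqrt m)$ time, which would not give a sublinear update bound here.

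Section 2 describes the rule, and Section 3 counts its pivots. Section 4 gives the implementation, and Section 5 the application to random spanning trees.

We make the following assumptions.

- The network is initially a tree and always connected. Parallel arcs are allowed, loops are not, $m\ge2$, and $\sum_i b_i=0$.
- An *update* inserts or deletes one arc. The sequence of updates is fixed in advance, and each inserted arc receives a fresh label. A change of cost or weight is an insertion followed by a deletion.
- Real arithmetic, comparison, square root, rounding, and drawing a uniform real number take unit time. Rounding is not needed when $b=0$ and $c=0$.

For node potentials $y$, taken up to an additive constant, and an arc $f=(i,j)$, write

$$z_f=c_f-y_i+y_j,\qquad X_f=\sqrt{r_f}\,x_f,\qquad Y_f=-\sqrt{w_f}\,z_f,\qquad \xi_f=X_f-Y_f .$$

We call $(X_f,Y_f)$ the *point* of $f$. All congruences below are modulo $1$.

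**Definition 1 Staircase.** The staircase of $f$ is the increasing curve

$$\Gamma_f=\{(X,Y):\ |X-Y|\le\tfrac12,\ \text{and } Y\equiv\theta_f \text{ or } X\equiv\theta_f+\tfrac12\}.$$

It consists of horizontal and vertical unit segments. These meet at *corners*, where $X-Y=\pm\frac12$.

The point of $f=(i,j)$ lies on $\Gamma_f$ exactly when $y_i-y_j\in\partial\varphi_f(x_f)$. Hence $(x,y)$ is an optimal primal-dual pair for $\langle P\rangle$ if and only if $Ax=b$ and every point lies on its staircase. Such a pair exists because each $\varphi_f$ is convex, finite and superlinear.

**Definition 2 Random Spanning Tree.** The random spanning tree $\mathbf T$ of $G$ takes the value $T$ with probability proportional to $\prod_{f\in T}w_f$.

Let $W=\operatorname{diag}(w)$, and let $\Pi$ be the orthogonal projection onto the range of $W^{1/2}A^{\top}$. Let $R_f$ be the effective resistance between the ends of $f$. We use three classical facts [14, Chapters 2 and 4].

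- *Transfer current theorem:* $\Pr(S\subseteq\mathbf T)=\det\Pi_{S,S}$ for $S\subseteq\mathcal A$.
- *Kirchhoff's theorem:* the expectation of the unit flow along the path of $\mathbf T$ between two nodes is the unit electrical flow between them.
- *Foster's theorem:* $\sum_f w_fR_f=n-1$.

### 2. The Primal-Dual Symmetric Pivoting Rule

Let $e=(t,s)$ be the arc to be inserted or deleted. When we discuss one update, $G$ denotes the network *without* $e$, and $\lambda$ denotes the flow on $e$.

A *state* is a triple $(x,y,\lambda)$ such that $Ax=b+\lambda(\mathbf 1_s-\mathbf 1_t)$ and the point of every arc of $G$ lies on its staircase. The state has *type* $B\subseteq\mathcal A$ if the arcs of $B$ lie on horizontal segments and all other arcs lie on vertical ones. An arc at a corner may be counted either way.

We alternate two operations.

*Primal pivot.* Here $B$ is a spanning tree of $G$. Increase $\lambda$, sending the additional flow from $s$ to $t$ along the path of $B$. The arcs of this path *move* horizontally. When one of them reaches the end of its segment, remove it from $B$.

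*Dual pivot.* Here $B$ is a forest with two components, one containing $s$ and the other $t$. Increase the potentials on the component of $s$ by a common amount $\delta$. The arcs of $G$ between the components, which form the *cut*, *move* vertically. When one of them reaches the end of its segment, add it to $B$.

The arc that ends a pivot also moves in the next one, and it continues along its staircase in the same direction. These are the pivots of [17], with $e$ as the difference arc. The spanning tree is the dual feasible tree, and the forest together with $e$ is the primal feasible tree.

The point of $e$ moves to the right in a primal pivot and downward in a dual pivot. Reversing $e$, while negating $c_e$ and $\theta_e$, reflects its point and its staircase through the origin. We use this freedom to choose the direction of motion.

**procedure** *reoptimize*$(e)$

1. Start from the current optimal pair and its tree $B$.
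2. For an insertion, put $\lambda=0$ and orient $e$ so that its point is above $\Gamma_e$.
3. For a deletion, orient $e$ so that $\lambda\le0$, and remove $e$ from $B$ if it is there.
4. Perform a primal pivot if $B$ is a spanning tree and a dual pivot otherwise. Repeat, interrupting the current pivot as soon as step 5 or 6 applies.
5. An insertion stops when the point of $e$ reaches $\Gamma_e$. If this happens in a dual pivot, add $e$ to $B$.
6. A deletion stops when $\lambda$ reaches $0$.

When the procedure stops, the optimality conditions of the updated network hold.

### 3. Convergence Analysis

Let $(\bar x,\bar y)$ solve $\langle Q\rangle$ on $G$. Its scaled variables satisfy $\bar X=\bar Y$. Let $\iota$ be the unit electrical flow from $s$ to $t$ in $G$, with coordinate $f$ multiplied by $\sqrt{r_f}$. Then $\Pi\iota=\iota$, and $R=\|\iota\|^2$ is the effective resistance between $s$ and $t$.

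Put $C=[-\frac12,\frac12]^{\mathcal A}$. Let $D_B$ be the diagonal matrix with zeros on $B$ and ones elsewhere.

**Lemma 1** *For each $(\xi,\lambda)$ there is exactly one pair $(x,y)$ with $Ax=b+\lambda(\mathbf 1_s-\mathbf 1_t)$ and $X-Y=\xi$. It satisfies*

$$X=\bar X+\lambda\iota+(I-\Pi)\xi,\qquad Y=\bar X+\lambda\iota-\Pi\xi, \tag{3.1}$$

$$y_s-y_t=\bar y_s-\bar y_t+\lambda R-\langle\iota,\xi\rangle. \tag{3.2}$$

*It is a state of type $B$ if and only if $\xi\in C$ and $\Phi_B(\xi,\lambda)\equiv\theta$, where*

$$\Phi_B(\xi,\lambda)=\bar X+\lambda\iota+(D_B-\Pi)\xi-\tfrac12D_B\mathbf 1 .$$

*Proof:* The flow equation says that $X-\bar X-\lambda\iota\in\ker\Pi$. The existence of potentials says that $Y-\bar X-\lambda\iota$ is in the range of $\Pi$. The difference of these two vectors is $\xi$, which gives (3.1).

Equation (3.2) follows because $\langle\iota,Y-\bar Y\rangle$ is the difference between the values of $y-\bar y$ at $s$ and at $t$. The last assertion is Definition 1. $\square$

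We will use the following change of variables. If $\Phi:\mathbb R^d\to\mathbb R^d$ is affine with linear part $J$, the set $S$ is measurable, and $\theta$ is uniform on $[0,1)^d$, then

$$\mathrm E\,\#\{p\in S:\Phi(p)\equiv\theta\}=|\det J|\operatorname{vol}(S). \tag{3.3}$$

When $J$ is singular, the count is almost surely zero.

**Theorem 2** *Almost surely, $\langle P\rangle$ has a unique optimal pair, and no arc is at a corner. Its type $B$ is distributed as $\mathbf T$. The vector $\xi$ is uniform on $C$ and independent of $B$.*

*Proof:* Expand the determinant by multilinearity and apply the transfer current theorem and inclusion-exclusion. This gives

$$|\det(D_B-\Pi)|=\Big|\sum_{S\subseteq\mathcal A\setminus B}(-1)^{|S|}\Pr(B\cup S\subseteq\mathbf T)\Big|=\Pr(\mathbf T=B). \tag{3.4}$$

Apply (3.3) with $\lambda=0$. For $S\subseteq C$, the expected number of optimal pairs of type $B$ with $\xi\in S$ is $\Pr(\mathbf T=B)\operatorname{vol}(S)$.

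Summing over $B$ with $S=C$ gives $1$. There is always at least one optimal pair, so almost surely there is exactly one, and it has exactly one type. The same formula then gives its law. $\square$

Let $\bar z_e=c_e-\bar y_t+\bar y_s$. If the flow on $e$ is fixed at $\lambda$, the optimal value of $\langle Q\rangle$ on $G+e$ exceeds that on $G$ by $\bar z_e\lambda+\frac12(R+r_e)\lambda^2$. Therefore

$$\Delta=\frac{\bar z_e^2}{2(R+r_e)} .$$

**Lemma 3** *Almost surely, every pivot that is not interrupted has positive length. Every state visited by the procedure satisfies*

$$(R+r_e)|\lambda|\le|\bar z_e|+|\langle\iota,\xi\rangle|+\tfrac12\sqrt{r_e}. \tag{3.5}$$

*Proof:* The pairs $(\xi,\lambda)$ with two prescribed arcs at corners lie in finitely many affine spaces of dimension $|\mathcal A|-1$. Their images under the maps $\Phi_B$ are null sets. So almost surely no state has two arcs at corners.

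The first pivot starts with no arc at a corner, by Theorem 2. Each later pivot starts with just one, and that arc moves away from its corner. This proves the first assertion.

By (3.2),

$$\sqrt{r_e}\,\xi_e=(R+r_e)\lambda+\bar z_e-\langle\iota,\xi\rangle ,$$

where $\xi$ contains only the coordinates of $G$. During an insertion, $\lambda\ge0$ and the point of $e$ is on or above $\Gamma_e$, so $\xi_e\le\frac12$. During a deletion, $\lambda\le0$ and $\xi_e$ increases from a value of at least $-\frac12$. Either case gives (3.5). $\square$

Condition (3.5) does not depend on the orientation of $e$, so we may fix the orientation when counting states. Let $\mathbf P$ be the path of $\mathbf T$ between $s$ and $t$ in $G$, and define

$$\beta_f=4(1+\sqrt{2\Delta})\,\Pr(f\in\mathbf P)\sqrt{\frac{r_f}{R+r_e}},\qquad \beta=\sum_f\beta_f .$$

Let $S$ be a measurable subset of a slice $\{\xi\in C:\xi_f=a\}$. We measure $S$ by its $(|\mathcal A|-1)$-dimensional volume, so the whole slice has volume $1$. Let $N_f(S)$ be the number of pivots in which $f$ moves and $\xi$ meets $S$, endpoints included.

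**Lemma 4** $\ \mathrm E\,N_f(S)\le\beta_f\sqrt{\operatorname{vol}(S)}$.

*Proof:* Each counted pivot gives a triple $(B,\xi,\lambda)$ with $\xi\in S$ that satisfies (3.5) and $\Phi_B(\xi,\lambda)\equiv\theta$. Distinct pivots give distinct triples. Indeed, two pivots of the same type are separated by a pivot of positive length, and neither $\lambda$ nor $y_s-y_t$ ever decreases.

Moreover, $B$ is either $T$ or $T-f$, where $T$ is a spanning tree whose $s$-$t$ path contains $f$.

Fix such a $T$. Let $\sigma$ be the unit flow along its $s$-$t$ path, scaled in the same way as $\iota$. Then $\Pi\sigma=\iota$ and $D_T\sigma=0$, so

$$(D_T-\Pi)\sigma=-\iota .$$

With $\xi_f=a$ fixed, the linear part of $\Phi_T$ in the remaining variables is $D_T-\Pi$ with column $f$ replaced by $\iota$. By Cramer's rule and (3.4), its determinant has absolute value

$$|\sigma_f|\Pr(\mathbf T=T)=\sqrt{r_f}\,\Pr(\mathbf T=T).$$

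The map $\Phi_{T-f}$ has the same linear part in these variables, since $D_T$ and $D_{T-f}$ differ only in column $f$.

Apply (3.3), integrate over the values of $\lambda$ allowed by (3.5), and sum over $T$ and the two types. We obtain

$$\mathrm E\,N_f(S)\le\frac{4\sqrt{r_f}\,\Pr(f\in\mathbf P)}{R+r_e}\int_S\Big(|\bar z_e|+|\langle\iota,\xi\rangle|+\tfrac12\sqrt{r_e}\Big)\,d\xi .$$

On the whole slice, the mean of $\langle\iota,\xi\rangle^2$ is at most $R/4$. So the $L^2$ norm of the integrand is at most

$$|\bar z_e|+\tfrac12(\sqrt R+\sqrt{r_e})\le(1+\sqrt{2\Delta})\sqrt{R+r_e}.$$

The Cauchy-Schwarz inequality finishes the proof. $\square$

It remains to bound the weighted length of $\mathbf P$.

**Lemma 5** *In every connected weighted graph,*

$$\mathrm E\sum_{f\in\mathbf P}r_f^{1/3}\le(4mnR)^{1/3},\qquad \mathrm E\sum_{f\in\mathbf P}r_f^{1/2}\le 2m^{1/2}n^{1/4}R^{1/2}.$$

*Proof:* Let $\eta$ be a simple path that starts at $s$ and avoids $t$. Let $g_\eta$ be the inverse of the matrix obtained from $AWA^\top$ by deleting the rows and columns of the nodes of $\eta$. For an arc $f$ joining the last node of $\eta$ to a node $v\notin\eta$, put

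$$H(\eta,f)=w_f\,g_\eta(t,v).$$

This is the current through $f$ when a unit current enters at $t$ and $\eta$ is grounded.

Given $\eta\subseteq\mathbf T$, the rest of $\mathbf T$ is the random spanning tree of $G$ with $\eta$ contracted. The path from $t$ to the contracted node can use $f$ only as its last arc. Kirchhoff's theorem therefore gives

$$\Pr(\mathbf P\text{ begins with }\eta,f)=\Pr(\eta\subseteq\mathbf T)\,H(\eta,f).$$

Write $f_1,f_2,\dots$ for the arcs of $\mathbf P$. Let $H_j$ be the value of $H$ for $f_j$ and the part of $\mathbf P$ that precedes it. A tree contains exactly one path from $s$ to each of the two ends of an arc. Hence, for any numbers $a_f\ge0$,

$$\mathrm E\sum_j\frac{a_{f_j}}{H_j}\le\sum_{(\eta,f)}\Pr(\eta\subseteq\mathbf T)\,a_f\le2\sum_fa_f. \tag{3.6}$$

Grounding the additional node $v$ decreases $g_\eta(t,t)$ by $g_\eta(t,v)^2/g_\eta(v,v)$, by the Schur complement formula. The denominator is the resistance between $v$ and $\eta$, so it is at most $R_f$. Along $\mathbf P$, the quantity $g_\eta(t,t)$ falls from $R$ to $0$. Thus, for every outcome,

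$$\sum_j\frac{H_j^2\,r_{f_j}^2}{R_{f_j}}\le R. \tag{3.7}$$

Take $a_f=\sqrt{w_fR_f}$. Foster's theorem gives $\sum_f a_f\le\sqrt{mn}$. We also have

$$r_f^{1/3}=\Big(\frac{H^2r_f^2}{R_f}\Big)^{1/3}\Big(\frac{a_f}{H}\Big)^{2/3}.$$

Hölder's inequality, with (3.6) and (3.7), proves the first bound.

Since $g_\eta(t,v)\le g_\eta(t,t)\le R$, we have $r_{f_j}\le R/H_j$. So (3.6) with $a_f=1$ gives $\mathrm E\sum_{f\in\mathbf P}r_f\le2mR$. Apply Hölder's inequality to $r^{1/2}=(r^{1/3})^{3/4}r^{1/4}$. The result is at most $(4mnR)^{1/4}(2mR)^{1/4}$, which proves the second bound. $\square$

**Theorem 6** *The procedure reoptimize terminates almost surely. Its expected number of pivots is at most $1+2\beta$, and $\beta\le8(1+\sqrt{2\Delta})M$.*

*Proof:* Every pivot except the last ends with a moving arc $f$ at $\xi_f=\pm\frac12$. Applying Lemma 4 to these slices gives the bound $1+2\beta$.

For general weights, the bound on $\beta$ follows from the second inequality of Lemma 5. For unit weights, the first inequality gives

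$$\beta\le4(1+\sqrt{2\Delta})\Big(4mn\,\frac{R}{1+R}\Big)^{1/3}. \tag{3.8}$$

This is at most $8(1+\sqrt{2\Delta})M$. $\square$

### 4. Implementation Issue

With dynamic trees [19, 20], a primal pivot takes $O(\log n)$ amortized time. In the same time we can link or cut a tree arc, add a constant to the potentials of a component, or read a flow or a potential.

The difficult operation is the ratio test of a dual pivot. The cut can be large, and every arc in it moves. We will inspect an arc only when it has moved appreciably relative to its distance from a corner.

For a nontree arc $f$, let

$$d_f=\sqrt{r_f}\,\big(\tfrac12-|\xi_f|\big).$$

This is the distance from $z_f$ to the nearer end of its current interval. Define the *variation* of a sequence of pivots as

$$V=\sum_{\text{dual pivots}}\ \sum_{f\text{ in the cut}}\min\{1,\delta/d_f\}.$$

Here $\delta$ is the length of the pivot, $d_f$ is measured at its start, and a term with $d_f=0$ equals $1$.

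We use the structure of Holm, de Lichtenberg, and Thorup [11]. It deterministically maintains a minimum spanning forest under edge insertions and deletions, in $O(\log^4n)$ amortized time per operation. Parallel edges are handled by a heap for each pair of nodes. We call this structure $\mathcal M$.

In $\mathcal M$, each arc of $B$ has value $-1$. Every other arc has a *key* $\kappa_f\ge0$ as its value. To *refresh* $f$ is to set $\kappa_f:=d_f$. We do this when $f$ leaves the tree, when it is inserted as a nontree arc, and on the occasions described below. The arc $e$ is kept out of $\mathcal M$ while it is being processed.

**Lemma 7** *Given $j$ sorted real numbers, we can assign random values to the gaps between consecutive numbers, in $O(j\log j)$ time, with the following property. For two of the numbers $\alpha,\alpha'$, let $D(\alpha,\alpha')$ be the largest value of a gap between them, or $0$ if they are equal. Then always $D(\alpha,\alpha')\ge|\alpha-\alpha'|$, and for $\kappa>0$,*

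$$\Pr\big(D(\alpha,\alpha')>\kappa\big)\le9|\alpha-\alpha'|/\kappa .$$

*Proof:* Gaps between equal numbers get the value $0$. If the numbers span an interval of length $\rho>0$, choose a uniform point in its middle third. Give the value $\rho$ to the gap containing this point, and recurse on the numbers on each side. Each split takes one binary search.

The number $D(\alpha,\alpha')$ is the length $\rho$ at the step that separates $\alpha$ and $\alpha'$, so it is at least $|\alpha-\alpha'|$. A step of length $\rho$ separates them with conditional probability at most $3|\alpha-\alpha'|/\rho$. The length shrinks by a factor of at most $2/3$ at each step. Summing over the steps with $\rho>\kappa$ gives the bound. $\square$

Number the dual pivots consecutively across all updates. Put $k=\lceil\log_2m\rceil$ and $L=4k$. For $0\le h<k$, divide the dual pivots into consecutive *windows* of $2^h$ pivots each; we call $h$ the *level*.

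After every $2^k$ dual pivots we refresh all keys. Whenever a window $I$ ends, we run the following procedure. At that moment $B$ is a spanning tree. Let $y^I$ be the change of the potentials during $I$, and $z^I_f$ the resulting change of $z_f$.

**procedure** *check-window*$(I)$

1. Remove from $\mathcal M$ the current tree arcs that entered during $I$.
2. Sort their endpoints by $y^I$ and apply Lemma 7. Join consecutive endpoints by auxiliary edges, whose values are $L$ times the gap values. In ties, auxiliary edges precede keyed arcs.
3. While the minimum spanning forest contains a keyed arc, remove that arc and list it.
4. Undo the changes to $\mathcal M$ and refresh the listed arcs.

To read $y^I$, we keep for each level a copy of the tree and its potentials as they were at the start of the current window. When the window ends, we replay its $O(|I|)$ operations on that copy.

Step 1 removes at most $|I|$ arcs. The other tree arcs were in $B$ throughout $I$, so $y^I$ is constant on each remaining component. Each component contains one of the sorted endpoints.

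By the cycle property of minimum spanning forests, step 3 therefore lists a keyed arc $f=(i,j)$ exactly when

$$\kappa_f<L\,D(y^I_i,y^I_j). \tag{4.1}$$

In particular, every keyed arc that is not listed satisfies $|z_f^I|\le\kappa_f/L$.

**Lemma 8** *At the start of every dual pivot, each keyed arc satisfies $\kappa_f/2\le d_f\le3\kappa_f/2$.*

*Proof:* The dual pivots since the last refresh of $f$ can be partitioned into at most $2k$ completed windows. The arc had its present key at the end of each of them and was not listed. So $z_f$ has changed by at most $2k\kappa_f/L=\kappa_f/2$ since the refresh. The same bound holds for the change of $d_f$. $\square$

We can now perform the dual ratio test. At the start of a dual pivot, the minimum spanning forest consists of $B$ and a cut arc of least key. Repeated removal thus produces the cut arcs in increasing order of key.

Start with the step allowed by $e$, which is infinite for a deletion. For each arc produced, compute the exact step it allows. Stop when the cut is exhausted or the next key exceeds twice the smallest step found. Then restore the removed arcs. By Lemma 8, the result is always the correct step $\delta$.

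**Theorem 9** *Fix labels for which the almost sure assertions of Section 3 hold. Suppose that the first $K$ updates make $p$ pivots, with total variation $V$. Then they can be executed without error in expected time $O((n+K+p+V)\log^6m)$. The expectation is over the choices in Lemma 7.*

*Proof:* If a cut arc determines $\delta$, its key is at most $2\delta$. It follows that every arc removed in a ratio test has key at most $2\delta$; this also holds if $e$ determines $\delta$. By Lemma 8 each such arc has $d_f\le3\delta$, so it contributes at least $1/3$ to $V$.

The ratio tests thus use $O(p+V)$ operations on $\mathcal M$. The complete refreshes use $O(p)$ operations.

Now consider a window $I$ and an arc $f$ that is keyed when $I$ is checked. First suppose that $f$ was inserted or left the tree during $I$. Over all windows of one level, this happens $O(K+p)$ times.

Otherwise, let $V_{I,f}$ be the contribution of $f$ to $V$ during $I$. We claim that $f$ is listed with probability at most $18LV_{I,f}$. This is clear if $V_{I,f}\ge1/4$.

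Suppose $V_{I,f}<1/4$. Each pivot that moves $f$ multiplies $d_f$ by a factor between $1-\delta/d_f$ and $1+\delta/d_f$. So any two values of $d_f$ during $I$ have ratio at most $4/3$. If $d$ is any one of these values, then

$$|z^I_f|\le\tfrac43\,d\,V_{I,f}.$$

The current key is at least $\frac23d$ for one such $d$, either by Lemma 8 or because the key has just been refreshed. Hence $|z_f^I|\le2\kappa_fV_{I,f}$. The random choices for this check are fresh, so (4.1) and Lemma 7 prove the claim.

Each of the $k$ levels therefore uses $O(K+p+LV)$ operations in expectation. An operation costs $O(\log^4m)$ amortized time. This also covers sorting, reading potentials, and replaying the copies. Initialization takes $O(n\log^4m)$ time. $\square$

For our random costs, the variation obeys almost the same bound as the number of pivots.

**Lemma 10** *The variation of one update satisfies $\mathrm E\,V=O(1+\beta\log m)$.*

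*Proof:* Put $\varepsilon=m^{-2}$. Consider a dual pivot and an arc $f$ in its cut, and write $d'=d_f/\sqrt{r_f}$ and $\delta'=\delta/\sqrt{r_f}$.

Suppose first that $d'\ge\varepsilon$. During the pivot, $\xi_f$ sweeps an interval of length $\delta'$ on which $\frac12-|\xi_f|\le d'+\delta'$. Integrating over this interval,

$$\int\frac{da}{\frac12-|a|+\varepsilon}\ \ge\ \frac{\delta'}{2d'+\delta'}\ \ge\ \frac13\min\{1,\delta/d_f\}.$$

By Lemma 4, the expected sum of all such terms of $V$ is at most

$$3\sum_f\int_{-1/2}^{1/2}\frac{\beta_f\,da}{\frac12-|a|+\varepsilon}=O(\beta\log m).$$

It remains to count the terms with $d'<\varepsilon$. If the pivot is the first of the update, Theorem 2 bounds their expected number by $2\varepsilon m$.

Any other pivot starts where the preceding one ended, with a moving arc $g$ at a corner. The case $f=g$ gives one term per pivot, which Theorem 6 covers. The case $f\ne g$ is counted by $N_g(S)$ for one of the two sets

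$$S=\{\xi\in C:\ \xi_g=\pm\tfrac12,\ |\xi_f|>\tfrac12-\varepsilon\}.$$

Each has volume $2\varepsilon$. By Lemma 4, the expected total over $f$ and $g$ is at most $2m\beta\sqrt{2\varepsilon}=O(\beta)$. $\square$

**Theorem 11** *Let $\beta^{(i)}$ and $\Delta_i$ be the values of $\beta$ and $\Delta$ for the $i$-th update. The optimal pair of $\langle P\rangle$ and its tree can be maintained through $K$ updates in expected time*

$$O\Big(\Big(n+K+\sum_{i=1}^K\beta^{(i)}\Big)\log^7m\Big)=O\Big(\Big(n+M\sum_{i=1}^K(1+\sqrt{\Delta_i})\Big)\log^7m\Big).$$

*The tree is stored explicitly. Any flow or potential can be read in $O(\log n)$ amortized time.*

*Proof:* On the initial tree, $b$ determines the flows. The flows determine the horizontal segments, and these determine the potentials.

The updates are fixed in advance, so the labels involved in each update are independent and uniform. Thus Theorem 6 and Lemma 10 apply to every update. Substitute their bounds in Theorem 9. $\square$

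The maintained flow is also an unbiased approximation to the solution of $\langle Q\rangle$ on the current network. By (3.1) and Theorem 2, $x-\bar x=W^{1/2}(I-\Pi)\xi$ with $\xi$ uniform on $C$. Hoeffding's inequality gives, for every arc $f$ and every $a>0$,

$$\Pr\big(|x_f-\bar x_f|>a\sqrt{w_f}\big)\le2\exp(-2a^2).$$

### 5. Application to Random Spanning Trees

**Theorem 12** *Consider a graph with $n$ nodes, at most $m$ arcs and positive real weights. Suppose that it starts as a tree and remains connected through $K$ insertions and deletions fixed in advance. In exact real arithmetic, we can maintain a spanning tree with the following properties.*

1. *After every update, the tree has exactly the distribution of Definition 2 for the current graph.*
2. *The tree depends only on the current arcs, their weights and their labels.*
3. *Each update changes $O(M)$ arcs of the tree in expectation.*
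4. *The expected total time is $O((n+KM)\log^7m)$.*

*Here $M=(mn)^{1/3}$ for unit weights and $M=m^{1/2}n^{1/4}$ in general.*

*Proof:* Orient the arcs arbitrarily and put $b=0$, $c=0$. The optimal value of $\langle Q\rangle$ is always $0$, so $\Delta=0$. Properties 1 and 2 follow from Theorem 2, property 3 from Theorem 6, and property 4 from Theorem 11. $\square$

Rounding is unnecessary in this case. By (3.1), every coordinate of an optimal $X$ or $Y$ is at most $\sqrt m/2$ in absolute value. Only $O(\sqrt m)$ segments of $\Gamma_e$ can therefore contain the stopping point, and we can use binary search among them.

If all insertions precede all deletions, the amortized time is $n^{2/3}$, up to logarithms, even on dense graphs.

**Corollary 13** *In Theorem 12, suppose that all weights are $1$ and that all insertions precede all deletions. Then the expected total time is $O(mn^{2/3}\log^8m)$.*

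*Proof:* An insertion multiplies the number of spanning trees by $1+R$. There are at most $m^n$ spanning trees, and $R/(1+R)\le\ln(1+R)$. So the sum of $R/(1+R)$ over all insertions is at most $n\ln m$. Reversing time gives the same bound for the deletions.

Each of the two phases has at most $m$ updates. By (3.8) and Hölder's inequality,

$$\sum_i\beta^{(i)}=O\big((mn)^{1/3}\,m^{2/3}\,(n\ln m)^{1/3}\big).$$

Theorem 11 completes the proof. $\square$

### 6. Concluding Remarks

Under the assumptions of Section 1, we have obtained three results.

1. For randomly interpolated quadratic costs, the primal-dual symmetric rule reoptimizes after an arc insertion or deletion in $O((1+\sqrt\Delta)M)$ expected pivots.
2. The pivots can be executed in expected amortized time within a factor $O(\log^7m)$ of this bound.
3. An exactly distributed random spanning tree can be maintained in $O(M\log^7m)$ expected amortized time per update.

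The pivot bound relies on the random breakpoints. It is not a worst-case bound for the linear costs considered in [17]. We have not analyzed updates chosen after seeing the tree, nor the bit complexity of the arithmetic.

We do not know the best exponent. By Kenyon's growth exponent [12], tree paths between distant nodes of a square grid have about $n^{5/8}$ arcs. This suggests that the present algorithm cannot improve $2/3$ beyond $5/8$, and that a much faster algorithm would have to avoid sending flow along such paths.
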